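# Adaptive function approximation on arbitrary domains by nonconvex wavelet extension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A wavelet extension approximates a function on a subset of a cube using a wavelet basis on the whole cube. Many expansions fit the same samples. High rates of adaptive approximation require one whose coefficients have small $\ell^\tau$ quasi-norm with $\tau<1$, and finding it is a nonconvex problem. We solve this problem approximately in every fixed dimension $d$, with no condition on the shape of the domain. We assume that the $N$ wavelets are isotropic, compactly supported and sufficiently smooth, and that their finest level separates the sample points. A randomized algorithm using $N(\log N)^{O(1)}$ real operations comes within a factor $O((\log N)^{d(1/\tau-1/2)})$ of the smallest quasi-norm. A quasi-polynomial version comes within a factor $1+\delta$. Both may exceed the prescribed residual by a factor $1+\delta$, for any fixed $\delta>0$. Analogous results hold for Besov quasi-norms. As a consequence, $n$-term wavelet approximations can be computed from the samples alone, in nearly linear time, at the rates known on the whole cube. For weak $\ell^p$ classes we lose a factor $(\log N)^d$ in the number of terms. For Besov classes strictly above the critical line we lose only a constant.

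**Keywords** wavelets, extension frames, nonlinear approximation, nonconvex optimization, Besov spaces, efficient algorithms

**Mathematics Subject Classification (2020)** 65D15, 65T60, 41A46, 68W25

## 1 Introduction

Much of the appeal of wavelets lies in adaptivity. A function with localized singularities has few large wavelet coefficients, and keeping only those gives an accurate approximation. If the coefficients belong to $\ell^\tau$, then the $n$ largest leave an $L^2$ error of order $n^{-\alpha}$, with $\alpha=1/\tau-1/2$ [12]. Rates beyond $n^{-1/2}$, which are the reason to use wavelets of high order, correspond to $\tau<1$.

This presumes that the function is known on a cube. For a function given on a subset $\Omega$ of a cube $\Xi$, Coppé and Huybrechs [10] proposed to keep the standard basis on $\Xi$ and fit it to samples in $\Omega$. The restricted basis is a frame, and the resulting system $Ax\approx b$ is ill-conditioned but can be regularized [1]. For domains with non-fractal boundary they solve it in $O(N)$ operations if $d=1$ and $O(N^{3(d-1)/d})$ if $d>1$. They name adaptivity as their reason for studying wavelets, but leave it largely for later work. Their one step in that direction is a level-dependent weighting, which gives smoother extensions in experiments.

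The difficulty is that the samples do not determine the coefficients. Every extension of the function to $\Xi$ has its own, and a careless choice destroys sparsity. In two dimensions, for instance, extension by zero creates a jump along a curve, which typically limits the rate to $n^{-1/2}$. One would like to find the most compressible extension, that is, to solve

$$
\text{minimize }\|x\|_\tau\quad\text{subject to}\quad\|Ax-b\|_2\le\varepsilon. \tag{1.1}
$$

For general matrices and $0<\tau<1$ this problem is strongly NP-hard [18]. Compressed sensing avoids the hardness through restricted isometry or null space properties [16]. These fail here, since many columns of $A$ vanish or are nearly dependent. The standard guarantees for greedy methods in a general dictionary stop at the rate $n^{-1/2}$ [4]. Ill-conditioned sparse regression with Gaussian designs is tractable when the dependency graph has small treewidth [22], which a multivariate grid does not have. The analysis of wavelet inpainting in [23] concerns model singularities and sufficiently small gaps. Adaptive piecewise polynomials can be fitted by dynamic programming [5], but they are discontinuous and do not provide an expansion in the given basis.

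Extension theory offers another approach. DeVore and Sharpley [13] extend Besov functions, including those with integrability below one, from domains satisfying a regularity condition. Recent trace theorems cover thick sets, for integrability at least one and smoothness below one [6]. For arbitrary finite sets, nearly optimal extensions can be computed quickly in $C^m$ [15] and in $W^{m,p}$ with $p>d$ [14]. Those two problems are convex. We know of no earlier efficient algorithm with a comparable guarantee for (1.1) on arbitrary sets when $\tau<1$ and $d>1$.

We give such an algorithm. Fix $d$ and $0<\tau\le1$, and take an isotropic, compactly supported wavelet basis of class $C^r$ with $r>d\alpha$ (Assumption 1). Let $N$ be the number of wavelets, and suppose that the finest level separates the samples (Assumption 2). On a cartesian grid this requires only a bounded number of levels beyond the grid spacing. The sample set is otherwise arbitrary. For fixed $\delta>0$, and with probability at least $1/2$, we obtain the following.

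- In $N(\log N)^{O(1)}$ expected operations we solve (1.1) up to a factor $O((\log N)^{d\alpha})$. In quasi-polynomial time we solve it up to a factor $1+\delta$. In both cases the residual is at most $(1+\delta)\varepsilon$. Corresponding statements hold for the quasi-norm of $B^s_{\tau,\tau}$ when $d/\tau-d<s<r$ (Theorem 6.2).
- In $N(\log N)^{O(1)}$ expected operations we find a vector $x$ with at most $n$ nonzero entries such that
$$
\|Ax-b\|_2\le C\min_y\Big(\|Ay-b\|_2+\big((\log N)^d/n\big)^{\alpha}\|y\|_\tau\Big).
$$
For Besov quasi-norms with $d\alpha<s<r$, the rate is $n^{-s/d}$ with no logarithm (Theorem 7.1).

No constant depends on $\Omega$. Operations are counted in exact real arithmetic and the power of $\log N$ in the cost is large, so these are complexity results rather than a practical solver.

The method has two parts. First, randomly shifted partitions of unity replace (1.1) by a problem on a tree. Each wavelet is copied only a bounded number of times on average, and every solution on the tree can be glued into one wavelet expansion. Secondly, the tree problem is solved by dynamic programming. It is still nonconvex, but its sublevel sets are almost invariant under small multiples of their own differences. They therefore have short descriptions, however ill-conditioned they are.

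Several ingredients are borrowed. Random shifts follow Hochbaum and Maass [20] and Arora [3]. Trimming a dynamic program goes back to Ibarra and Kim [21], and gridding a set in coordinates adapted to it is used in [2]. Approximate convex sets of local data are central in [15]. Guha and Harb [19] use incoming scaling coefficients as the state of a dynamic program for wavelet approximation. Discrete duals are taken from [10].

The paper is arranged as follows. In §2 we fix the wavelets, and in §3 we state the approximation problem. The tree relaxation is built in §4 and solved in §5. The extension algorithm is analysed in §6 and applied to $n$-term approximation in §7. We close with some remarks in §8.

## 2 Wavelets

Throughout, $C$ denotes a constant that depends only on $d$, the wavelet basis and the fixed exponents, such as $\tau$ and $s$. It may change from line to line.

### 2.1 Periodic wavelets on the cube

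**Assumption 1.** The scaling functions $\phi,\tilde\phi$ and wavelets $\psi,\tilde\psi$ are real, compactly supported, have finite two-scale relations, and generate biorthogonal Riesz bases of $L^2(\mathbb R)$. For an integer $r\ge1$ we have $\phi\in C^r$, and $\tilde\phi$ is bounded. The integer translates of $\phi$ sum to one and reproduce polynomials of degree less than $r$.

It follows that $\tilde\psi$ has $r$ vanishing moments. Daubechies wavelets [11] and CDF wavelets [9] of sufficiently high orders satisfy the assumption for any given $r$. Fix an integer $K\ge1$ such that the four functions and their two-scale coefficients are supported in $[-K,K]$.

We identify $\Xi=[0,1]^d$ with the torus and use periodized functions, normalized in $L^2$. The space $V_j$ is spanned by the periodizations $\phi_{j,k}$ of $2^{jd/2}\prod_i\phi(2^jt_i-k_i)$. We write $\psi_\lambda$, $\lambda\in\Lambda_j$, for the usual isotropic wavelets that complement $V_j$ in $V_{j+1}$, and put $|\lambda|=j$. The constant function is included in $\Lambda_0$. The wavelets with $|\lambda|<J$ form a basis of $V_J$, which has dimension $N=2^{Jd}$.

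Let $S_{j,k}$ be the image in $\Xi$ of the cube $2^{-j}(k+[-K,K]^d)$. If $\psi_\lambda$ has level $j$ and position $k$, put $S_\lambda=S_{j,k}$. These sets contain the supports of the corresponding primal and dual functions. By the choice of $K$,

$$
\phi_{j+1,k'}\text{ occurs in the two-scale relation of }\phi_{j,k}\text{ or }\psi_\lambda\quad\Longrightarrow\quad S_{j+1,k'}\subset S_{j,k}. \tag{2.1}
$$

### 2.2 Quasi-norms

Fix $0<\tau\le1$ and put $\alpha=1/\tau-1/2$. For positive level weights $w_j$ define

$$
\|x\|_{[w]}^\tau=\sum_\lambda w_{|\lambda|}^\tau|x_\lambda|^\tau .
$$

This expression is subadditive: $\|x+y\|_{[w]}^\tau\le\|x\|_{[w]}^\tau+\|y\|_{[w]}^\tau$. We call $s$ *admissible* if

$$
d/\tau-d<s<r .
$$

For such $s$ we put $\sigma=s-d\alpha$ and write $\|x\|_{(s)}$ for the quasi-norm with weights $w_j=2^{j\sigma}$. For a function, $\|g\|_{(s)}$ refers to its wavelet coefficients. This is the wavelet form of the quasi-norm of $B^s_{\tau,\tau}$ [7], and we use it as the definition. The critical value $s=d\alpha$ gives the plain $\ell^\tau$ quasi-norm $\|x\|_\tau$.

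We will use Stechkin's inequality [12]. If $0<p\le2$ and $x^{[n]}$ retains the $n$ largest entries of $x$, then

$$
\|x-x^{[n]}\|_2\le(n+1)^{-(1/p-1/2)}\|x\|_p . \tag{2.2}
$$

Let $|g|_m$ be the largest supremum norm of a partial derivative of $g$ of order $m$. The next lemma is a standard estimate for smooth atoms [17]. We prove it because the dependence on $\omega$ matters.

**Lemma 2.1.** *Let $s$ be admissible and $\omega\ge1$. Suppose that $g\in C^r(\Xi)$ is supported in $S_{j,k}$ and*

$$
|g|_m\le2^{jd/2}(\omega2^j)^m,\qquad 0\le m\le r. \tag{2.3}
$$

*Then $\|g\|_{(s)}\le C\omega^s2^{j\sigma}$.*

*Proof.* On a level $l\le j$ at most $C$ coefficients are nonzero. Each is bounded by $\|g\|_{L^1}\|\tilde\psi_\lambda\|_\infty\le C2^{-(j-l)d/2}$. Since $\sigma>-d/2$, these levels contribute at most $C2^{j\sigma\tau}$ to $\|g\|_{(s)}^\tau$.

On a level $l>j$ at most $C2^{(l-j)d}$ coefficients are nonzero. By Taylor's theorem and the vanishing moments, each is bounded by

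$$
C2^{-(l-j)d/2}\min\{1,(\omega2^{j-l})^r\}.
$$

Because $\sigma\tau+d-d\tau/2=s\tau$, the level contributes at most

$$
C2^{j\sigma\tau}\,2^{(l-j)s\tau}\min\{1,(\omega2^{j-l})^{r\tau}\}. \tag{2.4}
$$

As $0<s<r$, the sum over $l>j$ is at most $C2^{j\sigma\tau}\omega^{s\tau}$. ∎

## 3 The approximation problem

### 3.1 Samples

We are given values $f_1,\dots,f_M$ at points $t_1,\dots,t_M$ of $\Omega\subset\Xi$. The domain enters only through these points.

**Assumption 2.** Any two distinct points of the periodic extension of $\{t_1,\dots,t_M\}$ are more than $2K2^{-J}$ apart in the maximum norm.

Thus each $S_{J,k}$ contains at most one sample point, and $M\le N$. Every finite set satisfies the assumption for large $J$. Every subset of the periodic grid with spacing $2^{-J'}$ satisfies it with $J=J'+O(1)$, and then $N$ is proportional to the size of the full grid. Expansions on coarser levels, such as oversampled least squares fits, are included by padding with zeros.

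Define

$$
A(i,\lambda)=N^{-1/2}\psi_\lambda(t_i),\quad|\lambda|<J,\qquad\qquad b_i=N^{-1/2}f_i .
$$

Norms without a subscript are Euclidean. By Assumption 2, $\|Ax\|$ is at most $C$ times the norm of the level $J$ scaling coefficients of $\sum x_\lambda\psi_\lambda$. The Riesz property then gives $\|A\|\le C$. The quantity we aim for is

$$
\mathrm{OPT}_s(\varepsilon)=\min\{\|y\|_{(s)}:\ y\in\mathbb R^N,\ \|Ay-b\|\le\varepsilon\},\qquad\varepsilon\ge0 .
$$

We count as one operation an arithmetic operation, a comparison, a rounding, a real power, a uniform random number, or an evaluation of $\phi$. For samples on a dyadic grid as above, only a fixed finite table of values of $\phi$ is needed.

### 3.2 An interpolating projection

Products of wavelets with cutoff functions do not lie in $V_J$. We need a local way to bring them back without changing their sample values.

We start from a discrete dual in the sense of [10]. One exists for some dyadic oversampling factor $q$, by the following argument. The restrictions to $[-K,K]$ of combinations of the translates of $\phi$ form a finite-dimensional space of continuous functions. Evaluations at dyadic rationals span its dual space. Hence on this space

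$$
\langle u,\tilde\phi\rangle=\sum_{|m|\le qK}\tilde b_m\,u(m/q)
$$

for some $q$ and $\tilde b$. Taking tensor products, define

$$
\mathcal Qg=\sum_k\Big(2^{-Jd/2}\sum_m\tilde b_m\,g\big(2^{-J}(k+m/q)\big)\Big)\phi_{J,k}.
$$

This is a projection onto $V_J$.

Since the translates of $\phi$ sum to one, each $t_i$ has an index $k_i$ with $|\phi_{J,k_i}(t_i)|\ge2^{Jd/2}/C$. By Assumption 2, the function $\varphi_i=\phi_{J,k_i}/\phi_{J,k_i}(t_i)$ equals one at $t_i$ and vanishes at all other sample points. Put

$$
\mathcal Ig=\mathcal Qg+\sum_{i=1}^M(g-\mathcal Qg)(t_i)\,\varphi_i .
$$

Then $\mathcal I$ is a linear projection onto $V_J$, and $\mathcal Ig(t_i)=g(t_i)$ for every $i$.

The same functions give a crude interpolant $\sum_if_i\varphi_i$. Its wavelet coefficient vector $x^0$ satisfies $Ax^0=b$ and $\|x^0\|\le C\|b\|$.

**Lemma 3.1.** *Under the hypotheses of Lemma 2.1, with $j<J$, we have $\|\mathcal Ig\|_{(s)}\le C\omega^s2^{j\sigma}$.*

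*Proof.* Let $\mathcal Pg=\sum_k\langle g,\tilde\phi_{J,k}\rangle\phi_{J,k}$. This is the wavelet expansion of $g$ truncated to levels below $J$, so Lemma 2.1 bounds $\|\mathcal Pg\|_{(s)}$.

Write $\mathcal Ig-\mathcal Pg=\sum_kc_k(g)\phi_{J,k}$, and regard $g$ as a periodic function on $\mathbb R^d$. The functional $c_k$ uses only values within distance $C2^{-J}$ of $2^{-J}k$, and is bounded by $C2^{-Jd/2}$ times their supremum. It vanishes on polynomials of degree less than $r$, since these are combinations of scaling functions. Hence at most $C2^{(J-j)d}$ of the $c_k(g)$ are nonzero, and

$$
|c_k(g)|\le C2^{-(J-j)d/2}\min\{1,(\omega2^{j-J})^r\}.
$$

Lemma 2.1 also gives $\|\phi_{J,k}\|_{(s)}\le C2^{J\sigma}$. By subadditivity, $\|\mathcal Ig-\mathcal Pg\|_{(s)}^\tau$ is bounded by (2.4) with $l=J$. This is at most $C2^{j\sigma\tau}\omega^{s\tau}$. ∎

## 4 A relaxation on a random tree

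### 4.1 The tree

The construction depends on a block size $L\ge1$, which is a power of two, and on overlaps $0<\eta_j\le1/4$ for $0\le j<J$.

Fix a nondecreasing piecewise polynomial $H\in C^r(\mathbb R)$ that equals $0$ on $(-\infty,-1]$ and $1$ on $[1,\infty)$. The function

$$
H(t/\eta)-H((t-1)/\eta)
$$

takes values in $[0,1]$, is supported in $[-\eta,1+\eta]$, and equals one on $[\eta,1-\eta]$. Its integer translates sum to one.

Put $h_j=L2^{-j}$. If $h_j\le1/4$, tile $\Xi$ by cubes $Q$ of side $h_j$, shifted by a uniformly random vector. The shifts on different levels are independent. Tensor products of the function above, with $\eta=\eta_j$, give a partition of unity $\{\chi_Q\}$. Each $\chi_Q$ is supported in the concentric closed cube $Q^+$ of side $(1+2\eta_j)h_j$, and equals one on the concentric cube $Q^-$ of side $(1-2\eta_j)h_j$. If $h_j\ge1/2$, use the single set $Q=Q^\pm=\Xi$ with $\chi_Q=1$.

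A *node* of level $j<J$ is a sequence $\nu=(Q_0,\dots,Q_j)$, with one cube from each level, whose region

$$
R_\nu=Q_0^+\cap\dots\cap Q_j^+
$$

is nonempty. Deleting the last cube gives the parent. The nodes form a tree $T$ with one root, and its leaves are the nodes of level $J-1$. The region $R_\nu$ lies in a cube of side $2L2^{-j}$. In particular, the number of children of a node is bounded by a constant $\Gamma$ depending only on $d$.

Put $\theta_\nu=\chi_{Q_0}\cdots\chi_{Q_j}$. This function is nonnegative and vanishes outside $R_\nu$. Unless $\nu$ is a leaf, it is the sum of the $\theta_\mu$ over the children $\mu$ of $\nu$. Hence the $\theta_\nu$ of any one level sum to one.

Two quantities govern the construction:

$$
\Theta=d\Big(2\sum_{j<J}\eta_j+\frac{4K}{L}\Big),\qquad\omega_j=\max\Big\{1,\ \sum_{i\le j}\frac{2^{i-j}}{L\eta_i}\Big\}.
$$

**Lemma 4.1.** *Fix $j<J$ and a cube $S=S_{j,k}$.*

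1. *Every node of level $j$ satisfies $|\theta_\nu|_m\le C(\omega_j2^j)^m$ for $0\le m\le r$.*
2. *The expected number of nodes of level $j$ whose region meets $S$ is at most $e^\Theta$.*
3. *With probability at least $1-\Theta$, some node of level $j$ has $\theta_\nu=1$ on $S$.*

*Proof.* We have $|\chi_{Q_i}|_m\le(C/(\eta_ih_i))^m$, including for $m=0$. Leibniz' rule gives

$$
|\theta_\nu|_m\le\Big(C\sum_{i\le j}\frac1{\eta_ih_i}\Big)^m,
$$

which proves the first claim.

Let $a=2K2^{-j}$ be the side of $S$, so that $\sum_{i\le j}a/h_i\le4K/L$. The expected number of cubes $Q^+$ of level $i$ that meet $S$ is at most $(1+2\eta_i+a/h_i)^d$. The number of nodes in the second claim is at most the product of these counts over $i\le j$. The counts are independent, so its expectation is at most $e^\Theta$.

Finally, the probability that $S$ lies in no cube $Q^-$ of level $i$ is at most $d(2\eta_i+a/h_i)$. Summing over $i\le j$ proves the third claim. ∎

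The cubes $S_{j,k}$ cover $\Xi$, so the expected number of nodes of level $j$ is at most $e^\Theta2^{jd}$.

### 4.2 The relaxed problem

A node $\nu$ of level $j$ receives its own copy $z_{\nu,\lambda}$ of each coefficient with index in

$$
\Lambda(\nu)=\{\lambda\in\Lambda_j:\ S_\lambda\cap R_\nu\ne\emptyset\}.
$$

Different copies of a coefficient need not agree. Each node determines a function

$$
u_\nu=\sum_{\mu\preceq\nu}\ \sum_{\lambda\in\Lambda(\mu)}z_{\mu,\lambda}\psi_\lambda ,
$$

where $\mu$ runs over the path from the root to $\nu$, including both ends.

Let $e_{\nu,\lambda}\in\mathbb R^N$ be the wavelet coefficient vector of $\mathcal I(\theta_\nu\psi_\lambda)$. Lemmas 3.1 and 4.1 give, for every admissible $s$,

$$
\|e_{\nu,\lambda}\|_{(s)}\le C\omega_j^s2^{j\sigma}. \tag{4.1}
$$

For given level weights $w$, define

$$
x(z)=\sum_{\nu,\lambda}z_{\nu,\lambda}e_{\nu,\lambda},\qquad\qquad a_\lambda=\sum_{\nu:\,\lambda\in\Lambda(\nu)}\|e_{\nu,\lambda}\|_{[w]}^\tau ,
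$$

$$
F_1(z)=\sum_{\nu,\lambda}\|e_{\nu,\lambda}\|_{[w]}^\tau|z_{\nu,\lambda}|^\tau,\qquad F_2(z)=\frac1N\sum_{\nu\text{ leaf}}\ \sum_{i=1}^M\theta_\nu(t_i)\,|u_\nu(t_i)-f_i|^2 .
$$

**Lemma 4.2.**

1. *For every $z$, we have $\|x(z)\|_{[w]}^\tau\le F_1(z)$ and $\|Ax(z)-b\|^2\le F_2(z)$.*
2. *If $y\in\mathbb R^N$ and $z_{\nu,\lambda}=y_\lambda$ for all $\nu,\lambda$, then $F_1(z)=\sum_\lambda a_\lambda|y_\lambda|^\tau$ and $F_2(z)=\|Ay-b\|^2$.*
3. *For every $\lambda$, we have $a_\lambda\ge w_{|\lambda|}^\tau$. Equality holds if some node of level $|\lambda|$ has $\theta_\nu=1$ on $S_\lambda$.*

*Proof.* The first inequality is subadditivity. Since $\theta_\mu$ is the sum of the $\theta_\nu$ over the leaves below $\mu$,

$$
u:=\sum_{\nu\text{ leaf}}\theta_\nu u_\nu=\sum_{\mu,\lambda}z_{\mu,\lambda}\,\theta_\mu\psi_\lambda .
$$

Thus $x(z)$ is the coefficient vector of $\mathcal Iu$. The value $\mathcal Iu(t_i)=u(t_i)$ is a convex combination of the values $u_\nu(t_i)$. Convexity of the square gives the second inequality.

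For the second claim, let $\nu$ be a leaf and $t\in R_\nu$. If $\psi_\lambda(t)\ne0$, then $\lambda\in\Lambda(\mu)$ for the node $\mu\preceq\nu$ of level $|\lambda|$. Hence $u_\nu=\sum y_\lambda\psi_\lambda$ on $R_\nu$, and the formula for $F_2$ follows. The formula for $F_1$ is the definition of $a_\lambda$.

Finally, $\sum_\nu\theta_\nu\psi_\lambda=\psi_\lambda$ and $\mathcal I\psi_\lambda=\psi_\lambda$. So the $e_{\nu,\lambda}$ sum over $\nu$ to the unit vector with index $\lambda$, and subadditivity gives $a_\lambda\ge w_{|\lambda|}^\tau$. If one $\theta_\nu$ equals one on $S_\lambda$, the others vanish there and only one term remains. ∎

A node depends on its ancestors through only a few numbers. For $\nu$ of level $j\ge1$, expand the function $u_{\mathrm{parent}(\nu)}\in V_j$ in the $\phi_{j,k}$. Let $v_\nu$ list the coefficients for which $S_{j,k}$ meets $R_\nu$. Put $v_\nu=0$ at the root, and write $z_\nu=(z_{\nu,\lambda})_\lambda$.

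By (2.1), the vector $v_\mu$ of a child $\mu$ of $\nu$ is a linear function of $(v_\nu,z_\nu)$. If $\nu$ is a leaf and $t_i\in R_\nu$, then $u_\nu(t_i)$ is also a linear function of $(v_\nu,z_\nu)$. The lengths of $v_\nu$ and $z_\nu$, and the number of samples in the region of a leaf, are all bounded by some

$$
D\le CL^d . \tag{4.2}
$$

After padding with zeros, the relaxed problem has the form treated in the next section.

## 5 Solving the relaxed problem

**Lemma 5.1.** *Let $T$ be a rooted tree with at most $J$ levels, in which each node has at most $\Gamma$ children. Attach vectors $v_\nu,z_\nu\in\mathbb R^D$ to each node. The $z_\nu$ are free, $v_\nu=0$ at the root, and $v_\mu=G_\mu(v_\nu,z_\nu)$ for each child $\mu$ of $\nu$, with given linear maps $G_\mu$. For given affine functions $\ell_{m,\nu,i}$, let*

$$
F_m(z)=\sum_{\nu}\sum_{i=1}^D|\ell_{m,\nu,i}(v_\nu,z_\nu)|^{\tau_m},\qquad\tau_1=\tau,\quad\tau_2=2 .
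$$

*Given $B_1,B_2\ge0$, $R>0$ and $0<\delta\le1$, a deterministic algorithm either reports failure or returns $z$ with $F_m(z)\le(1+\delta)B_m$ for $m=1,2$. It does not fail if there is a $z^*$ with $F_m(z^*)\le B_m$ for $m=1,2$ and with all $v_\nu^*,z_\nu^*\in[-R,R]^D$. It uses at most*

$$
|T|\,(2DJ/\delta)^{CD^2}
$$

*operations, where $C$ depends only on $\tau$ and $\Gamma$.*

*Proof.* Put $X=2DJ/\delta$ and

$$
\rho=(1+\delta/3)^{1/(3J)},\qquad c_0=\frac{\delta}{3D|T|},\qquad\mathcal C=\{c_0\rho^k:\ k\ge0,\ c_0\rho^k\le1+\delta\}.
$$

Rounding $a\ge0$ up to a number $c_0\rho^k$ gives at most $\rho a+c_0$, and at most $\rho a$ if $a\ge c_0$. Let $1/\kappa$ be the smallest positive integer with $(1+2D\kappa^\tau)^2\le\rho$. Since $\log|T|\le CJ$, both $\#\mathcal C$ and $1/\kappa$ are at most $X^C$.

*Step 1: stability.* Let $T_\nu$ be the subtree rooted at $\nu$. A *configuration* $\zeta$ at $\nu$ consists of an arbitrary vector $v_\nu$, called its state, together with the $z_\mu$ for $\mu\in T_\nu$. Let $F_{m,\nu}(\zeta)$ be the sum of the terms of $F_m$ that belong to $T_\nu$. Each of these terms is a power of the modulus of an affine function of $\zeta$. We say that $\zeta$ has *budget* $c=(c_1,c_2)$ if $F_{m,\nu}(\zeta)\le c_mB_m$ for $m=1,2$.

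Suppose that $\zeta,\zeta_0,\dots,\zeta_k$ have budget $c$, where $k\le D$, and that $|\vartheta_i|\le\kappa$. Then

$$
\zeta+\sum_{i=1}^k\vartheta_i(\zeta_i-\zeta_0)\quad\text{has budget }\rho c. \tag{5.1}
$$

Indeed, an affine function $\ell$ takes the value $\ell(\zeta)+\sum_i\vartheta_i(\ell(\zeta_i)-\ell(\zeta_0))$ at this point. Subadditivity bounds $F_{1,\nu}$ by $(1+2D\kappa^\tau)c_1B_1$. The Euclidean triangle inequality bounds $F_{2,\nu}$ by $(1+2D\kappa)^2c_2B_2$.

*Step 2: combining the children.* A *piece* at $\nu$ consists of a budget $c\in\mathcal C^2$, a closed parallelepiped $\Delta\subset\mathbb R^D$ of any dimension, and an affine map $Z$. For each $v\in\Delta$, we require $Z(v)$ to be a configuration at $\nu$ with state $v$ and budget $c$. We compute a list of pieces at each node, starting from the leaves.

At $\nu$, choose one piece $(c_\mu,\Delta_\mu,Z_\mu)$ for each child $\mu$. Choose also numbers $c_{m,i}\in\mathcal C$ for $m=1,2$ and $i\le D$. Form the polytope of all $(v,z)\in[-R,R]^{2D}$ such that

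$$
G_\mu(v,z)\in\Delta_\mu\ \text{ for all }\mu,\qquad|\ell_{m,\nu,i}(v,z)|\le(c_{m,i}B_m)^{1/\tau_m}\ \text{ for all }m,i .
$$

Every point of this polytope extends, through the maps $Z_\mu$, to a configuration at $\nu$ with state $v$. Its budget is the *total* of the choice, whose $m$th component is $\sum_\mu c_{\mu,m}+\sum_ic_{m,i}$. We form these polytopes for all choices.

*Step 3: trimming.* Let $c\in\mathcal C^2$ be such that $\rho c\in\mathcal C^2$. Take the polytopes whose total is at most $c$ in both components, and let $U(c)$ be the union of their projections onto $v$. Suppose that $U(c)$ is nonempty, with affine hull of dimension $k$.

Among the projections of the vertices of these polytopes, choose $v^0,\dots,v^k$ that span a simplex of largest $k$-dimensional volume. Let $\zeta_0,\dots,\zeta_k$ be corresponding configurations from Step 2. Introduce coordinates on the affine hull by

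$$
v=v^0+\sum_{i=1}^k\beta_i(v)(v^i-v^0).
$$

Replacing $v^i$ by $v$ multiplies the volume by $|\beta_i(v)|$. Hence $|\beta_i|\le1$ at every projected vertex, and therefore on all of $U(c)$.

Divide $[-1,1]^k$ into closed cubes of side $\kappa$. In the coordinates $\beta$, each is a parallelepiped $\Delta$. If $\Delta$ meets $U(c)$, choose a point $v^\Delta$ in the intersection and a configuration $\zeta_\Delta$ with that state and budget $c$. Put

$$
Z(v)=\zeta_\Delta+\sum_{i=1}^k\big(\beta_i(v)-\beta_i(v^\Delta)\big)(\zeta_i-\zeta_0),\qquad v\in\Delta .
$$

The state of $Z(v)$ is $v$. By (5.1), $(\rho c,\Delta,Z)$ is a piece. These pieces cover $U(c)$. When $k=0$ there is just one, consisting of a single point. We store the pieces for all $c$.

At the root, we return $Z(0)$ if some piece contains $0$, and report failure otherwise. All budgets are at most $1+\delta$, so any output satisfies the stated bounds.

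*Step 4: success.* Suppose that $z^*$ exists. Let $F^*_{m,\nu}$ be the value of $F_{m,\nu}$ at $z^*$, and let $k_\nu$ be the number of levels of $T_\nu$. We claim that $v_\nu^*$ lies in a piece with

$$
c_m\le\rho^{3k_\nu}\big(F^*_{m,\nu}/B_m+Dc_0|T_\nu|\big),\qquad m=1,2, \tag{5.2}
$$

where $0/0=0$. The right side is at most $(1+\delta/3)^2\le1+\delta$, so all numbers used below lie within the range of $\mathcal C$.

We argue by induction from the leaves. At each child choose the piece supplied by (5.2). Obtain $c_{m,i}$ by rounding up $|\ell_{m,\nu,i}(v_\nu^*,z_\nu^*)|^{\tau_m}/B_m$. The resulting polytope contains $(v_\nu^*,z_\nu^*)$. The $m$th component of its total is at least $c_0$ and at most

$$
\rho^{3k_\nu-2}\big(F^*_{m,\nu}/B_m+Dc_0|T_\nu|\big).
$$

Rounding the total up costs a factor $\rho$, and trimming costs another. This proves (5.2). At the root it shows that the algorithm succeeds.

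*Step 5: cost.* A node has at most $(\#\mathcal C)^2(2/\kappa)^D\le X^{CD}$ pieces. Step 2 therefore forms at most $X^{CD}$ polytopes. Each is bounded, lies in $\mathbb R^{2D}$, and is defined by $O(D)$ inequalities. Its vertices are found in $2^{O(D)}$ operations by solving all square subsystems. The same method finds a point of the polytope above a given $\Delta$, or shows that there is none. Trying all simplices in Step 3 takes $X^{CD^2}$ operations.

Each map $Z$ is stored explicitly by at most $D+1$ configurations, and can be evaluated in $O(D^2|T_\nu|)$ operations. The work at $\nu$ is thus at most $|T_\nu|X^{CD^2}$. Since $\sum_\nu|T_\nu|\le J|T|$, the bound follows. ∎

The cost does not depend on $R$, $B_1$, $B_2$, or the conditioning of the maps.

## 6 The sparse extension algorithm

We assume that the weights satisfy $N^{-C}\le w_j\le N^C$ for $j<J$. This holds for all weights used below. In Algorithm 1, $C_0$ is a sufficiently large constant.

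> **Algorithm 1** The sparse extension algorithm
>
> **Input:** samples, $\varepsilon\ge0$, $0<\delta\le1$, weights $w_j$, parameters $L$ and $\eta_j$
>
> **Output:** $x\in\mathbb R^N$ with $\|Ax-b\|\le(1+\delta)\varepsilon$
>
> 1. If $\|b\|\le(1+\delta)\varepsilon$, return $x=0$.
> 2. Draw the tree $T$, and compute $x^0$ and the vectors $e_{\nu,\lambda}$.
> 3. List the numbers $B=(1+\delta)^k(\delta N^{-C_0}\|b\|)^\tau$, $k=0,1,\dots$, up to the first that exceeds $\|x^0\|_{[w]}^\tau$.
> 4. For each $B$, apply Lemma 5.1 with $B_1=B$, $B_2=\varepsilon^2$ and $R=N^{C_0}\|b\|$.
> 5. Among $x^0$ and the vectors $x(z)$ from successful runs, return one with smallest $\|\cdot\|_{[w]}$.

**Proposition 6.1.** *The output satisfies $\|Ax-b\|\le(1+\delta)\varepsilon$. For every $y$ with $\|Ay-b\|\le\varepsilon$,*

$$
\|x\|_{[w]}^\tau\le(1+\delta)^2\sum_\lambda a_\lambda|y_\lambda|^\tau . \tag{6.1}
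$$

*If $\Theta\le C$, the expected number of operations is at most $N(2LJ/\delta)^{CL^{2d}}$.*

*Proof.* The residual bound follows from Lemmas 4.2 and 5.1 and from $Ax^0=b$.

Let $B_y=\sum a_\lambda|y_\lambda|^\tau$. Lemma 4.2 gives $B_y\ge\|y\|_{[w]}^\tau$. Inequality (6.1) is immediate if the algorithm stops in step 1 or if $B_y\ge\|x^0\|_{[w]}^\tau$. In the remaining case,

$$
\tfrac{\delta}{2}\|b\|\le\|b\|-\varepsilon\le\|Ay\|\le N^C\|y\|_{[w]},\qquad\quad\|y\|_{[w]}\le\|x^0\|_{[w]}\le N^C\|b\| .
$$

By the first chain, the list contains a $B$ with $B_y\le B\le(1+\delta)B_y$. Put $z^*_{\nu,\lambda}=y_\lambda$. By the Riesz property, all entries of $z_\nu^*$ and $v_\nu^*$ are at most $C\|y\|$, and by the second chain this is at most $R$. Lemma 4.2 gives $F_1(z^*)\le B$ and $F_2(z^*)\le\varepsilon^2$. The run with this $B$ therefore succeeds, and its output satisfies (6.1).

For $|\lambda|=j$, the function $\mathcal I(\theta_\nu\psi_\lambda)$ involves at most $C2^{(J-j)d}$ scaling functions of level $J$, all near $S_\lambda$. Evaluating $\theta_\nu$ at a point costs $O(J)$ operations. Using the fast wavelet transform and its inverse locally, we compute $e_{\nu,\lambda}$ in sparse form in $O(J2^{(J-j)d})$ operations. There are at most $CD2^{jd}$ pairs $(\nu,\lambda)$ of level $j$ in expectation. Step 2, and the assembly of each $x(z)$, therefore cost $O(DJ^2N)$ in expectation.

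The list in step 3 has at most $C\delta^{-1}\log(2N/\delta)$ entries, and $\mathbb E|T|\le CN$. Lemma 5.1 and (4.2) complete the count. ∎

It remains to choose the parameters. Small blocks keep the cost nearly linear. Large blocks leave almost every wavelet untouched by the cutoffs.

**Theorem 6.2.** *Suppose that Assumptions 1 and 2 hold. Let $0<\tau\le1$, $d/\tau-d<s<r$, $\varepsilon\ge0$ and $0<\delta\le1$. Algorithm 1 can be run in either of the following ways. In both, its output always satisfies $\|Ax-b\|\le(1+\delta)\varepsilon$.*

1. *With at most $N(2J/\delta)^C$ expected operations, and with probability at least $1/2$,*
$$
\|x\|_{(s)}\le CJ^s\,\mathrm{OPT}_s(\varepsilon).
$$
2. *With at most $N\exp\big(C(J/\delta)^{2d+1}\big)$ expected operations, and with probability at least $1/2$,*
$$
\|x\|_{(s)}\le(1+\delta)\,\mathrm{OPT}_s(\varepsilon).
$$

*The constants do not depend on the sample points, the data or $\varepsilon$.*

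*Proof.* Use $w_j=2^{j\sigma}$, and fix a minimizer $y$ for $\mathrm{OPT}_s(\varepsilon)$. Let $n_\lambda$ be the number of nodes with $\lambda\in\Lambda(\nu)$. By (4.1) and Lemma 4.1,

$$
a_\lambda\le Cn_\lambda\,\omega_{|\lambda|}^{s\tau}\,w_{|\lambda|}^\tau,\qquad\mathbb E\,n_\lambda\le e^\Theta . \tag{6.2}
$$

For the first statement take $L=1$ and $\eta_j=1/(4J)$. Then $\Theta\le C$ and $\omega_j\le8J$, so

$$
\mathbb E\sum_\lambda a_\lambda|y_\lambda|^\tau\le CJ^{s\tau}\|y\|_{(s)}^\tau .
$$

Markov's inequality and Proposition 6.1 give the result.

For the second statement run the algorithm with $\delta'=\delta/C_1$ in place of $\delta$, where $C_1$ is a large constant. Take $\eta_j=\delta'/J$, and let $L$ be the power of two with $J/\delta'\le L<2J/\delta'$. Then $\omega_j\le2$ and $\Theta\le d(2+4K)\delta'\le1$.

Let $\mathcal G_\lambda$ be the event that some node of level $|\lambda|$ has $\theta_\nu=1$ on $S_\lambda$. On this event $a_\lambda=w_{|\lambda|}^\tau$ by Lemma 4.2, and $n_\lambda\ge1$. By Lemma 4.1,

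$$
\mathbb E\big[n_\lambda\mathbf 1_{\mathcal G_\lambda^c}\big]\le\mathbb E\,n_\lambda-\mathbb P(\mathcal G_\lambda)\le e^\Theta-1+\Theta\le C\delta'.
$$

Together with (6.2), this gives $\mathbb E\,a_\lambda\le(1+C\delta')w_{|\lambda|}^\tau$.

The random variable $\sum a_\lambda|y_\lambda|^\tau-\|y\|_{(s)}^\tau$ is nonnegative by Lemma 4.2, and its mean is at most $C\delta'\|y\|_{(s)}^\tau$. Markov's inequality and (6.1) give, with probability at least $1/2$,

$$
\|x\|_{(s)}^\tau\le(1+\delta')^2(1+2C\delta')\|y\|_{(s)}^\tau .
$$

For large $C_1$ the factor is at most $(1+\delta)^\tau$. The operation count follows from Proposition 6.1 with $L\le CJ/\delta$. ∎

Problem (1.1) is the case $s=d\alpha$. Repeating the algorithm $k$ times and keeping the smallest quasi-norm reduces the failure probability to $2^{-k}$.

When point values are defined on $B^s_{\tau,\tau}$, the output also competes with extensions that have infinitely many levels.

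**Corollary 6.3.** *In Theorem 6.2, suppose in addition that $s\ge d/\tau$ and $\varepsilon=0$. Then the output interpolates the data, and*

$$
\mathrm{OPT}_s(0)\le C\inf\{\|g\|_{(s)}:\ g\in C(\Xi),\ g(t_i)=f_i\text{ for all }i\}.
$$

*Proof.* Here $\sigma\ge d/2$, so the wavelet series of any $g$ with $\|g\|_{(s)}<\infty$ converges uniformly. For $|\lambda|<J$ we have $\mathcal I\psi_\lambda=\psi_\lambda$. For $|\lambda|=l\ge J$, the function $\mathcal I\psi_\lambda$ is a combination of at most $C$ functions $\phi_{J,k}$, with coefficients at most $C2^{(l-J)d/2}$. Hence

$$
\|\mathcal I\psi_\lambda\|_{(s)}\le C2^{(l-J)d/2+J\sigma}\le C2^{l\sigma}.
$$

Subadditivity gives $\|\mathcal Ig\|_{(s)}\le C\|g\|_{(s)}$, and $\mathcal Ig\in V_J$ has the same sample values as $g$. ∎

## 7 Adaptive approximation

We now prescribe the number of terms instead of the tolerance. Above the critical smoothness, the logarithmic loss can be removed. We use wide overlaps on the levels that matter for the given $n$, and narrow ones elsewhere.

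**Theorem 7.1.** *Suppose that Assumptions 1 and 2 hold, and let $0<\tau\le1$ and $2\le n\le N$. In each of the following cases, a randomized algorithm with at most $N(2J)^C$ expected operations returns a vector $x$ with at most $n$ nonzero entries. The stated bound holds with probability at least $1/2$.*

1. *If $d\alpha<r$, then*
$$
\|Ax-b\|+n^{-\alpha}\|x\|_\tau\le C\min_{y\in\mathbb R^N}\Big(\|Ay-b\|+(J^d/n)^{\alpha}\|y\|_\tau\Big).
$$
2. *If $d\alpha<s<r$, then*
$$
\|Ax-b\|\le C\min_{y\in\mathbb R^N}\Big(\|Ay-b\|+n^{-s/d}\|y\|_{(s)}\Big).
$$

*Proof.* In either case let $E$ be the minimum and fix a minimizer $y$. Put $s=d\alpha$ in the first case. Since $\sigma\ge0$ and $n\le N$,

$$
\|b\|\le\|Ay-b\|+C\|y\|_{(s)}\le CN^{s/d}E .
$$

We run Algorithm 1 with $\delta=1$ for each tolerance $\varepsilon=2^{-k}\|b\|$, $0\le k\le CJ$, and truncate each output to $n$ terms as described below. Among these candidates and the zero vector, we return one that minimizes the left side of the claimed inequality.

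If $E\ge\|b\|$, the zero vector suffices. Otherwise one of the tolerances satisfies $E\le\varepsilon\le2E$. Let $\hat x$ be the output for this tolerance. Then $\|Ay-b\|\le\varepsilon$ and $\|A\hat x-b\|\le4E$. It is enough to prove the bound for the truncation of $\hat x$.

In the first case we use the parameters of Theorem 6.2(1) and keep the $n$ largest entries. With probability at least $1/2$,

$$
n^{-\alpha}\|\hat x\|_\tau\le Cn^{-\alpha}J^{d\alpha}\|y\|_\tau\le CE .
$$

By (2.2) and $\|A\|\le C$, truncation increases the residual by at most $CE$. It does not increase the quasi-norm.

In the second case choose $j_0\ge0$ with $2^{j_0d}\le n/2<2^{(j_0+1)d}$. Fix $0<\gamma\le\sigma$ with $s+\gamma<r$, so that both $s-\gamma$ and $s+\gamma$ are admissible. Put $\gamma'=\gamma/(s+\gamma)<1$ and use

$$
L=1,\qquad\eta_j=\tfrac14\,2^{-\gamma'|j-j_0|},\qquad w_j=2^{j\sigma-\gamma|j-j_0|}.
$$

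Then $\Theta\le C$. Since $\eta_j/\eta_i\le2^{\gamma'(j-i)}$ for $i\le j$, we also have $\omega_j\le C2^{\gamma'|j-j_0|}$.

For every vector $e$,

$$
\|e\|_{[w]}\le2^{-\gamma j_0}\|e\|_{(s+\gamma)}\qquad\text{and}\qquad\|e\|_{[w]}\le2^{\gamma j_0}\|e\|_{(s-\gamma)} .
$$

Let $|\lambda|=j$. Apply (4.1) with $s+\gamma$ if $j\le j_0$, and with $s-\gamma$ if $j>j_0$. In both cases

$$
\|e_{\nu,\lambda}\|_{[w]}\le C\,2^{j\sigma-\gamma|j-j_0|}\,\omega_j^{s+\gamma}\le C2^{j\sigma}.
$$

Hence $\mathbb E\,a_\lambda\le C2^{j\sigma\tau}$. Markov's inequality and (6.1) give $\|\hat x\|_{[w]}\le C\|y\|_{(s)}$ with probability at least $1/2$.

We keep all entries on levels below $j_0$, of which there are at most $n/2$, and the $\lfloor n/2\rfloor$ largest of the others. For $j\ge j_0$ we have $w_j\ge2^{j_0\sigma}$. By (2.2), the discarded entries have Euclidean norm at most

$$
Cn^{-\alpha}2^{-j_0\sigma}\|\hat x\|_{[w]}\le Cn^{-s/d}\|y\|_{(s)}\le CE .
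$$

This proves the second bound. In both cases the cost is that of $O(J)$ runs of Algorithm 1 with $L=1$ and $\Theta\le C$. ∎

If $y$ has $k$ nonzero entries, then $\|y\|_\tau\le k^\alpha\|y\|$. The first algorithm therefore achieves, up to a constant, the error

$$
\|Ay-b\|+(kJ^d/n)^\alpha\|y\| .
$$

This is a sparse counterpart of the regularized frame bounds in [1], which also balance the residual against the size of the coefficients.

The parameters $\tau$ and $s$ need not match the smoothness of the data. One choice serves a whole range of classes.

**Corollary 7.2.** *In the setting of Theorem 7.1, let $y\in\mathbb R^N$ and $B\ge0$. The algorithms need not know $y$, $B$, $p$ or $s'$. Each of the following bounds holds with probability at least $1/2$.*

1. *Let $\tau<p<2$, and suppose that the $k$th largest entry of $y$ has modulus at most $Bk^{-1/p}$ for every $k$. Then the first algorithm gives*
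$$
\|Ax-b\|\le C\big(\|Ay-b\|+(J^d/n)^{1/p-1/2}B\big).
$$
2. *Let $\tau\le p\le2$ and $s'<s$, and suppose that $\sigma':=s'-d/p+d/2>\sigma$. Suppose that the level $j$ block $y_j$ satisfies $\|y_j\|_p\le2^{-j\sigma'}B$ for every $j$. Then the second algorithm gives*
$$
\|Ax-b\|\le C\big(\|Ay-b\|+n^{-s'/d}B\big).
$$

*Proof.* For the first claim let $m=\lfloor n/J^d\rfloor$. If $m=0$, compare with the zero vector in Theorem 7.1(1), using $\|y\|\le CB$. Otherwise compare with $y^{[m]}$, for which

$$
\|y-y^{[m]}\|\le Cm^{1/2-1/p}B,\qquad\|y^{[m]}\|_\tau\le Cm^{1/\tau-1/p}B .
$$

For the second claim, let $y'$ retain all entries on levels below $j_0$ and the $n$ largest on every other level. By (2.2),

$$
\|y-y'\|\le n^{1/2-1/p}\sum_{j\ge j_0}2^{-j\sigma'}B\le Cn^{-s'/d}B .
$$

By Hölder's inequality, $2^{j\sigma}\|y_j'\|_\tau$ is at most $C2^{j(s-s')}B$ for $j<j_0$, and at most $n^{1/\tau-1/p}2^{-j(\sigma'-\sigma)}B$ for $j\ge j_0$. Summing the $\tau$th powers gives $\|y'\|_{(s)}\le Cn^{(s-s')/d}B$. Now compare with $y'$ in Theorem 7.1(2). ∎

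The hypothesis in the second part describes a ball in $B^{s'}_{p,\infty}$. Suppose that $r>d/2$. Then every class with $p\le2$ and $d(1/p-1/2)<s'<r$ is covered: choose $\tau$ with $d\alpha=\max\{s',d/2\}$, and take $s$ slightly larger than $d\alpha$. The rate $n^{-s'/d}$ is the optimal $n$-term rate for these classes when the function is known on the whole cube [12]. The strict inequality $s'>d(1/p-1/2)$ is the usual condition for tree approximation there [8].

## 8 Concluding remarks

The adaptivity of wavelets survives restriction to an arbitrary set. If the samples admit a compressible extension, then a nearly as compressible one can be found from the samples alone, in nearly linear time. The output is an ordinary expansion in the standard basis, so evaluating it requires no knowledge of the domain.

The results have several limits. They concern isotropic wavelets, whereas [10] uses tensor products of univariate wavelet bases when $d>1$. They require a finest level that separates the samples, so they do not solve an oversampled least squares problem within its original space. The dynamic program enumerates cells in a dimension that is fixed but large. We have not implemented it or analysed it in floating point arithmetic.

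For $\tau<1$ and $d>1$, we do not know whether a constant factor in (1.1) can be reached in polynomial time. Theorem 6.2 gives a polylogarithmic factor in nearly linear time and a factor $1+\delta$ in quasi-polynomial time.
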